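# A Nearly Optimal Exact Algorithm for the k-Edge Connected Subgraph Problem in Simple Graphs with Small Integer Weights

Claude

*Autonomous unpublished manuscript*

We ask how the worst-case time needed to find a minimum weight k-edge connected spanning subgraph depends on k. For simple graphs with $n$ nodes and integer weights of absolute value at most $W$, we give a randomized exact algorithm that runs in time $2^{O((n/k)\log^{14}n)}W^{O(1)}$ for every $k\ge 2$. The exponent decreases with $k$, whereas it increases in the known bound $2^{O(kn)}$. Under the randomized Exponential Time Hypothesis, it is optimal up to the logarithmic factors. The main step shows that an optimal subgraph can be approximated at almost every node by solving the degree relaxation with few right-hand sides changed.

**Keywords:** k-edge connected graph; linear relaxation; proximity; reduction operations; exact algorithm

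## 1. INTRODUCTION

A network remains connected after any $k-1$ link failures exactly when it is $k$-edge connected. Given a $k$-edge connected graph $G=(V,E)$ on $n$ nodes and edge weights $w$, the *k-edge connected subgraph problem* (kECSP) asks for a $k$-edge connected spanning subgraph of minimum weight.

Bendali et al. [4] solve the kECSP by Branch-and-Cut. They start from the *degree relaxation*
$$\min\{wx : x(\delta(v))\ge k \text{ for } v\in V,\ \ 0\le x\le 1\},\tag{1.1}$$
and contract well connected node sets before looking for violated inequalities. On complete graphs with integer weights, they found the problem easier for larger $k$ of the same parity. This is surprising, since the solution has more edges and the cut constraints are more demanding. It suggests the following question. *For a given number of nodes, does the exact solution of the kECSP become cheaper in the worst case as $k$ grows, and at what rate?*

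Approximation is known to benefit from large $k$ when the weights are all equal [8] or when edges may be duplicated [10, 15]. For the kECSP itself, Pritchard [20] proves that some ratio $1+\varepsilon$, independent of $k$, is NP-hard to achieve, even for simple graphs with 0-1 weights. The best general exact bound that we know of is $2^{O(kn)}$, due to Agrawal et al. [2]. The closest result in spirit is that of Ganian et al. [9]. They find a connected spanning subgraph with prescribed degrees, all at least $n/g$, in time $n^{O(g)}$ when $g$ is polylogarithmic. Their argument repairs a cut by an exchange that alters few edges at each node. In the kECSP, a cut may need $k$ exchanges, and these may replace all the edges at a node.

We answer the question over the whole range of $k$.

**Theorem 1.1.** *Let $G$ be simple, $k\ge2$, and let $w$ be integral with $|w(e)|\le W$ for all $e$, where $W\geq 2$. A randomized algorithm solves the kECSP, with probability at least $2/3$, in time $2^{O((n/k)\log^{14}n)}\,W^{O(1)}$.*

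**Theorem 1.2.** *Assume the randomized Exponential Time Hypothesis. Then no randomized algorithm solves the kECSP on simple graphs with 0-1 weights in time $2^{o(n/k)}n^{O(1)}$. This holds for each fixed $k\ge2$, and for $k=\lceil n^\gamma\rceil$ with any fixed $0<\gamma<1$.*

For polynomially bounded weights, Theorem 1.1 improves on $2^{O(kn)}$ when $k=\omega(\log^7n)$, and it is subexponential when $k=\omega(\log^{14}n)$. For $k=\lceil\sqrt n\rceil$, the exponent drops from $n^{3/2}$ to $n^{1/2}$, up to logarithmic factors.

The article is arranged as follows. Section 2 approximates an optimal subgraph by means of (1.1). Section 3 uses this approximation to contract the graph to about $n/k$ nodes. Section 4 replaces the remaining cut inequalities by a few equations. Section 5 gives the algorithm, and Section 6 contains concluding remarks. Two proofs are deferred to the appendices.

We end this section with some notation. Let $L=\lceil\log_2n\rceil$. For disjoint node sets $I$ and $J$, $[I,J]$ is the set of edges between them, and $\delta(S)=[S,V\setminus S]$. For $F\subseteq E$, we write $\delta_F(S)=\delta(S)\cap F$ and $\deg_F(v)=|\delta_F(v)|$, and $x^F$ is the incidence vector of $F$. Contracting the classes of a partition $\pi$ gives the multigraph $G_\pi$. Every $k$-edge connected multigraph on $p$ nodes has a $k$-edge connected spanning subgraph with at most $kp$ edges [19].

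A *deficient cut* of $F$ is a minimum cut of $(V,F)$ that has fewer than $k$ edges of $F$. We will use the following fact.

$(\ast)$ *If all degrees in $F$ are at least $k$, then no node has more than half of its $F$-edges in a deficient cut.*

Indeed, such a node would not be alone on its side, and moving it would give a smaller cut.

## 2. OPTIMAL SUBGRAPHS AND THE DEGREE RELAXATION

In this section, $G$ is simple, $w$ is integral and $k\ge8$. Number the edges $e_1,e_2,\dots$ and put $\tilde w(e_j)=w(e_j)+3^{-j}$. Fix an optimal solution $F^*$ of the kECSP for $\tilde w$. The perturbations sum to less than $1/2$, so $F^*$ is also optimal for $w$. For $y\in\mathbb R^V$, let
$$c_y(uv)=y_u+y_v-\tilde w(uv).$$

**Lemma 2.1.** *For every $y$, at most $n$ edges satisfy $c_y(e)=0$.*

**Proof.** Otherwise their columns in the node-edge incidence matrix are dependent. A minimal dependency is supported by an even cycle, or by two odd cycles joined by a possibly trivial path. Its coefficients $\gamma_j$ can be taken in $\{\pm1,\pm2\}$. Then $\sum_j\gamma_j\tilde w(e_j)=0$. This is impossible, since $w$ is integral and $0<|\sum_j\gamma_j3^{-j}|<1$. ∎

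### 2.1. Node Prices

We first show that protecting a few edges makes every small exchange harmless.

**Lemma 2.2.** *There is a set $X_0\subseteq F^*$ of size $O(nL)$ with the following property. If $X_0\subseteq F\subseteq E$, and every node $v$ satisfies $\deg_F(v)\ge k$, $\deg_{F^*\setminus F}(v)\le2$ and $\deg_{F\setminus F^*}(v)\le2$, then $F$ is $k$-edge connected.*

**Proof.** Start with the partition $\{V\}$. As long as possible, split a class $P$ into $Z$ and $P\setminus Z$, where
$$k/8\le|Z|\le|P\setminus Z|\quad\text{and}\quad|F^*\cap[Z,P\setminus Z]|<k+2|Z|.$$
There are at most $8n/k$ splits, and each node is on the smaller side at most $L$ times. So at most $8n+2nL$ edges of $F^*$ join different classes of the final partition $\pi_0$.

Call a node *outer* if it meets more than $k/8$ of these edges. Making each outer node a separate class gives a partition $\pi_1$ with $O(nL/k)$ classes. Choose $X_0\subseteq F^*$ of size $O(nL)$ that is $k$-edge connected in $G_{\pi_1}$.

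Suppose that $F$ has a deficient cut $\delta(S)$. Let $P\in\pi_0$, and let $Z$ be the smaller of $P\cap S$ and $P\setminus S$. If $|Z|\ge k/8$, then $F$ keeps at least $k$ edges of $[Z,P\setminus Z]$, which is impossible. Thus $|Z|<k/8$. A node of $Z$ that is not outer would have fewer than $k/8+k/8+2\le k/2$ of its $F$-edges outside $\delta(S)$, contrary to $(\ast)$. So all nodes of $Z$ are outer. Hence $\delta(S)$ is a cut of $G_{\pi_1}$ and contains $k$ edges of $X_0$, a contradiction. ∎

**Theorem 2.1.** *There exist $y\in\mathbb R_+^V$ and $X\subseteq E$ with $|X|=O(nL)$ such that*

1. *$c_y(e)>0$ for $e\in F^*\setminus X$, and $c_y(e)<0$ for $e\in E\setminus(F^*\cup X)$,*
2. *$y_v=0$ whenever $\deg_{F^*}(v)\ge k+2$.*

**Proof.** Let $V_0=\{v:\deg_{F^*}(v)\ge k+2\}$. For an orientation $O$ of $E\setminus X_0$, let $P_O$ be the polyhedron of pairs $(a,b)\in\mathbb R^V_+\times\mathbb R^V_+$ that vanish on $V_0$ and satisfy, for each arc $(u,v)$,
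$$a_u+b_v\ge\tilde w(uv)\ \text{ if } uv\in F^*,\qquad a_u+b_v\le\tilde w(uv)\ \text{ otherwise.}$$

We claim that $P_O\ne\emptyset$. Take two copies $v',v''$ of each node, and represent each arc $(u,v)$ by an edge $u'v''$. In this bipartite graph, minimize $\tilde wx$ over $0\le x\le1$, requiring each copy of a node outside $V_0$ to have at least its degree in $F^*\setminus X_0$. This is a minimum cost flow problem.

If $F^*\setminus X_0$ were not optimal, a negative simple cycle of the residual network would improve it, deleting at most one edge and adding at most one edge at each copy. Together with $X_0$, this would give a lighter set satisfying the hypotheses of Lemma 2.2, a contradiction. So $F^*\setminus X_0$ is optimal, and complementary slackness gives a point of $P_O$.

We now follow Lovász's proof of the colorful Helly theorem (see [3]). Choose $O$ so that $P_O$ is as far as possible from the origin, and let $(a,b)$ be its point of minimum Euclidean norm. By the optimality conditions and Carathéodory's theorem, $(a,b)$ remains the unique point of minimum norm when only some set of at most $2n$ arc constraints is kept.

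Reverse any other arc, obtaining $O'$. The polyhedron $P_{O'}$ satisfies the kept constraints and has a point of norm at most $\|(a,b)\|$. That point must be $(a,b)$. Hence $(a,b)$ satisfies the constraints for both directions of all but $2n$ edges of $E\setminus X_0$.

Put $y=(a+b)/2$. Let $X$ consist of these exceptional edges, the edges of $X_0$, and the at most $n$ edges with $c_y(e)=0$. ∎

We fix $y$ and $X$, and put $M=nL+3n+2|X|=O(nL)$.

### 2.2. Changing a Few Right-Hand Sides

For $R\subseteq V$ and $\beta\in\mathbb R^R$, let $\mathrm{LP}(R,\beta)$ be the program (1.1) with weights $\tilde w$ in which the constraint of each $v\in R$ is replaced by $x(\delta(v))=\beta_v$. We solve these programs by a fixed deterministic polynomial algorithm that returns an extreme point.

**Lemma 2.3.** *For every $R$ there exist a half-integral $\beta\in[0,n]^R$ and a vector $y'\in\mathbb R_+^V$, equal to $y$ on $R$, such that every optimal solution $x$ of $\mathrm{LP}(R,\beta)$ satisfies*

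1. *$x(e)=1$ if $c_{y'}(e)>0$, and $x(e)=0$ if $c_{y'}(e)<0$,*
2. *$x(\delta(v))=k$ if $v\notin R$ and $y'_v>0$.*

**Proof.** Minimize $\tilde wx-\sum_{v\in R}y_vx(\delta(v))$ subject to $0\le x\le1$ and $x(\delta(v))\ge k$ for $v\notin R$. As usual for degree constraints [21], there is a half-integral optimal solution $x^0$. Put $\beta_v=x^0(\delta(v))$ for $v\in R$, and let $y'_v$, $v\notin R$, be optimal dual variables. The two objectives differ by a constant on the feasible set of $\mathrm{LP}(R,\beta)$, which contains $x^0$. So $x$ is optimal for both programs, and complementary slackness applies. ∎

For a given $R$, take these $\beta$ and $y'$, and let $x$ be the computed solution. Define
$$Y_R=\{e:x(e)=1\},\qquad X_R=X\cup\{e:c_{y'}(e)=0\},\qquad \Delta=(Y_R\triangle F^*)\setminus X_R.$$
Put $D=x-x^{F^*}$, $z=y'-y$, $\sigma_v=\operatorname{sign}z_v$ and $s_v=1+\deg_{X_R}(v)$. By Lemma 2.1, $|X_R|\le\sum_vs_v\le M$.

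The vector $D$ vanishes outside $\Delta\cup X_R$. For $uv\in\Delta$, the numbers $c_y(uv)$ and $c_{y'}(uv)=c_y(uv)+z_u+z_v$ have opposite signs. Therefore
$$D(uv)=\operatorname{sign}c_{y'}(uv)=\operatorname{sign}(z_u+z_v)\in\{-1,1\}.\tag{2.1}$$
If $z_v>0$, then $x(\delta(v))=k\le\deg_{F^*}(v)$. If $z_v<0$, then $v\notin R$ and $y_v>0$, so $x(\delta(v))\ge k\ge\deg_{F^*}(v)-1$. Thus $\sigma_vD(\delta(v))\le1$ for every $v$, and
$$\sigma_v\,D(\delta_\Delta(v))\le s_v.\tag{2.2}$$

**Lemma 2.4.** *If $|z_u|\ge|z_v|$ for all $u\in S$ and $v\notin S$, then $|\delta_\Delta(S)|\le M$.*

**Proof.** Sum (2.2) over $S$. By (2.1), an edge $uv\in\Delta$ with $|z_u|\ge|z_v|$ has $D(uv)=\sigma_u$. It contributes $1$ if it leaves $S$, and $1+\sigma_u\sigma_v\ge0$ if it lies inside $S$. ∎

The case $R=\emptyset$ already gives a proximity bound that does not depend on $k$, although $F^*$ has at least $kn/2$ edges.

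**Theorem 2.2.** *Let $G$ be simple, $w$ integral and $k\ge8$. Some optimal solution of (1.1) differs from the incidence vector of an optimal $k$-edge connected subgraph in $O(n^{3/2}\sqrt{\log n})$ coordinates.*

**Proof.** Take $R=\emptyset$. Extreme points of (1.1) are half-integral, so $x$ is optimal for $w$ as well as for $\tilde w$. Number the nodes by decreasing $|z_v|$, and give the edge $ij$ the length $|i-j|$. By Lemma 2.4, the total length of $\Delta$ is at most $nM$. So at most $n\sqrt M$ of its edges are longer than $\sqrt M$. As $G$ is simple, at most $n\sqrt M$ are not. Hence $|\Delta\cup X_R|\le2n\sqrt M+M$. ∎

### 2.3. Approximation at Almost Every Node

Theorem 2.2 says little when $k\le\sqrt n$. A suitable random set $R$ does much better. Fix an integer $d$ with $1\le d\le k$, and put $\lambda=6000M/d$. For each $R$, let
$$B_R=R\cup\{v:s_v>d/16\}.$$
We say that $R$ *serves* $v$ if $v\in B_R$ or $\deg_{Y_R\triangle F^*}(v)\le d/4$.

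**Lemma 2.5.** *For every probability distribution $\mu$ on $V$, some set $R$ with $|R|\le2\lambda$ serves a set of nodes of measure at least $9/10$.*

**Proof.** For $u\in V$ and $\zeta\in\mathbb R$, let $N(u,\zeta)$ be the set of neighbors $v$ of $u$ for which $c_y(uv)$ and $c_y(uv)+\zeta$ have strictly opposite signs. For fixed $u$, these sets form two chains on disjoint sets of neighbors. So there are at most $n^2$ such sets in all, and they do not depend on $R$.

Put each node $v$ in $R$ independently with probability $\theta_v=\min(1,\lambda\mu_v)$. By Chernoff's bound, with probability at least $1-n^{-2}$, every set $N=N(u,\zeta)$ satisfies
$$\theta(N)\le2|N\cap R|+32L.\tag{2.3}$$
Also $|R|\le2\lambda$ with probability at least $1/2$. Fix an outcome with both properties. Let $N_u=N(u,z_u)$, and let $h_v$ be the number of nodes $u$ with $v\in N_u$.

If $v\in N_u\cap R$, then $z_u\ne0=z_v$, and $c_y(uv)$ and $c_{y'}(uv)$ have opposite signs. So $uv$ belongs to $X_R$ or to $\delta_\Delta(S)$, where $S$ is the support of $z$. Each edge arises at most once in this way. By Lemma 2.4, $\sum_u|N_u\cap R|\le2M$. Nodes outside $R$ have $\theta_v=\lambda\mu_v$, so (2.3) gives
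$$\lambda\sum_{v\notin R}\mu_vh_v\le\sum_u\theta(N_u)\le4M+32nL\le36M.\tag{2.4}$$

Now consider an edge $uv\in\Delta$ with $\sigma_vD(uv)\le0$. By (2.1), subtracting $z_v$ from $c_{y'}(uv)$ does not change its sign, and therefore $v\in N_u$. So there are at most $h_v$ such edges at $v$. By (2.2), at most $h_v+s_v$ other edges of $\Delta$ meet $v$. Adding the edges of $X_R$, we get
$$\deg_{Y_R\triangle F^*}(v)\le2h_v+2s_v.$$
A node that is not served thus lies outside $R$ and has $h_v>d/16$. By (2.4), these nodes have measure at most $16\cdot36/6000<1/10$. ∎

**Theorem 2.3.** *For $1\le d\le k$, one can compute in time $2^{O(nL^3/d)}(\log W)^{O(1)}$ a list of pairs $(Y,B)$, with $Y\subseteq E$, $B\subseteq V$ and $|B|=O(nL^2/d)$, one of which satisfies*
$$\deg_{Y\triangle F^*}(v)\le d\qquad\text{for all }v\notin B.$$

**Proof.** By Lemma 2.5 and the minimax theorem, some distribution on the sets $R$ of size at most $2\lambda$ serves each node with probability at least $9/10$. By sampling and Hoeffding's inequality, there are such sets $R_1,\dots,R_r$, with $r=O(L)$, for which each node is served at least $3r/4$ times. Let $B=\bigcup_jB_{R_j}$, and let $Y$ consist of the edges that lie in more than $r/2$ of the sets $Y_{R_j}$. Then $|B|\le r(2\lambda+16M/d)=O(nL^2/d)$.

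Let $v\notin B$. An edge of $Y\triangle F^*$ at $v$ lies in $Y_{R_j}\triangle F^*$ for at least $r/2$ indices $j$. For at least $r/4$ of them, $R_j$ serves $v$. So there are at most $(rd/4)/(r/4)=d$ such edges.

The pair $(Y,B)$ is determined by $B$, the sets $R_j$ and their half-integral right-hand sides. These take $O(nL^3/d)$ bits, and we enumerate all possibilities. No knowledge of $y$ or $X$ is needed. ∎

## 3. REDUCTION OPERATIONS

We adapt the contraction scheme of Kawarabayashi and Thorup [14], including their use of passive contracted nodes. The difference is that we know the subgraph only approximately, so the contractions must be valid for all candidates at once.

We use the following form of recursive spectral partitioning [12]. There is a constant $0<c_0\le1$ such that, with $\varphi=c_0/L^2$, the following holds. Suppose each node of a multigraph has a positive integer *volume*, at least its degree, and the total volume is $\tau\le n^2$. Then one can partition the nodes in deterministic polynomial time so that at most $\tau/200$ edges join different parts, and each part $Q$ satisfies
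$$|[Z,Q\setminus Z]|\ge\varphi\operatorname{vol}(Z)\quad\text{for all }Z\subseteq Q\text{ with }\operatorname{vol}(Z)\le\operatorname{vol}(Q)/2.\tag{3.1}$$
Indeed, Cheeger's inequality either yields a split of conductance at most $1/(400L)$ or establishes (3.1), and each node is on the smaller side at most $2L$ times.

Assume that $k\ge400/\varphi$, and put $d=\lfloor\varphi k/400\rfloor$. The sets $B$ of Theorem 2.3 then have size $O(nL^4/k)$. Call $F\subseteq E$ *admissible* for $(Y,B)$ if all its degrees are at least $k$ and
$$\deg_{Y\setminus F}(v)\le d,\qquad\deg_{F\setminus Y}(v)\le d\qquad\text{for all }v\notin B.$$
A *query* asks for the number $|F^*\cap A|$ for some $A\subseteq E$.

**Theorem 3.1.** *Let $F^*$ be admissible for $(Y,B)$, where $|B|=O(nL^4/k)$. A deterministic polynomial procedure makes $O(nL^5/k)$ queries and returns a partition $\pi$ of $V$ into $O(nL^6/k)$ classes with the following property. If an admissible set $F$ gives the same answers as $F^*$, then no deficient cut of $F$ splits a class of $\pi$.*

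**Proof.** We maintain disjoint node sets called *blocks*, and the set $U$ of the remaining *free* nodes. At first the blocks are the singletons of $B$. A free node $v$ has volume $\deg_Y(v)\ge k-d\ge k/2$, and a block $C$ has volume $|Y\cap[C,U]|$. Let $\nu=\operatorname{vol}(U)$, and let $b$ be the number of blocks. While $\nu>200kb/\varphi$, perform the following round.

1. For each block $C$, determine its *loss* $|(Y\setminus F^*)\cap[C,U]|$ by one query. Call $C$ *passive* if its volume is less than $2k/\varphi$ or its loss exceeds $\varphi\operatorname{vol}(C)/2$.
2. Take the edges of $Y$ that meet $U$, contract the blocks, and delete the passive ones. Keeping the volumes, partition this multigraph as in (3.1).
3. Call a free node *inner* if at least three quarters of its $Y$-edges stay in its part. In each part, merge the blocks and inner nodes, if there are any, into one block.

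*Validity.* Let $\delta(S)$ be a deficient cut of a set $F$ as in the statement. Assume inductively that it splits no block. It divides a part $Q$ into two sides. Let $Z$ be the one of smaller volume. Each element $q$ of $Z$ meets at most $\varphi\operatorname{vol}(q)/2$ edges of the multigraph that are missing from $F$. For blocks this follows from Step 1, and for free nodes from admissibility. By (3.1),
$$\varphi\operatorname{vol}(Z)<k+\varphi\operatorname{vol}(Z)/2.$$
So $\operatorname{vol}(Z)<2k/\varphi$. Hence $Z$ contains no block, and it has fewer than $4/\varphi\le k/100$ free nodes. An inner node $v\in Z$ would have at least
$$\tfrac34\deg_Y(v)-\tfrac{k}{100}-d>\tfrac12\big(\deg_Y(v)+d\big)\ge\tfrac12\deg_F(v)$$
edges in $\delta_F(S)$, contrary to $(\ast)$. Thus the new block is not split.

*Progress.* The passive blocks of small volume have total volume at most $2kb/\varphi\le\nu/100$. The losses sum to at most $d|U|\le2d\nu/k$, so the other passive blocks have total volume at most $4d\nu/(\varphi k)\le\nu/100$. The total volume is at most $2\nu$, so at most $\nu/100$ edges join different parts. The free nodes that are not inner therefore have volume at most $4(2\nu/100+2\nu/100)<\nu/2$. Hence there are $O(L)$ rounds.

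*Size.* Since $G$ is simple, a part with an inner node and no old block has at least $3k/8$ nodes. So a round increases $b$ by at most $3n/k$, and $b=O(nL^4/k)$ throughout. This gives the bound on the number of queries. At the end, $|U|\le2\nu/k\le400b/\varphi=O(nL^6/k)$. Let $\pi$ consist of the blocks and the singletons of $U$. ∎

## 4. REPLACING THE CUT INEQUALITIES BY EQUATIONS

The multigraph $G_\pi$ still has exponentially many cuts. Fixing the number of edges between every two classes would settle all of them, but it would square the exponent of our algorithm. We show that nearly linearly many numbers suffice.

Lee [16] constructs certificates for the minimum cut value from cut queries, using flows and isolating cuts. We need a statement of this kind in which the queried sets also have short descriptions, so that they can be enumerated.

**Theorem 4.1.** *Let $T$ be a set of $p$ nodes, $2\le p\le2^L$. In time $2^{O(pL^8)}$ one can list families, each consisting of $O(pL^7)$ pairs $(I,J)$ of disjoint subsets of $T$, with the following property. For every $k$-edge connected multigraph $K$ on $T$, there is a listed family such that every multigraph on $T$ that has the same number of edges as $K$ in $[I,J]$, for each pair of the family, is $k$-edge connected.*

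**Proof.** See Appendix A. ∎

This theorem alone removes the factor $k$ from the exponent of [2], at the price of logarithmic factors, even when parallel edges and large weights are allowed.

**Corollary 4.1.** *For every $k\ge2$, the kECSP on a multigraph with $n$ nodes, $m$ edges and rational weights can be solved deterministically in time $2^{O(n\log^8m)}$ times a polynomial in the input size.*

**Proof.** Apply Theorem 4.1 with $T=V$. For each family, there are $(m+1)^{O(nL^7)}$ possible vectors of edge counts. Dynamic programming over the edges finds a lightest edge set for each vector. Return the lightest of these sets that is $k$-edge connected. The family and vector of an optimal solution yield an optimal one. ∎

## 5. AN EXACT ALGORITHM FOR THE kECSP

**Lemma 5.1.** *Given $(Y,B)$, $d$ and $r\ge1$ equations $|F\cap A_i|=\alpha_i$, one can find a lightest admissible set $F$ satisfying them, if there is one, with probability at least $2/3$ and in time $n^{O(r)}W^{O(1)}$.*

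**Proof.** Put $d_v=d$ for $v\notin B$ and $d_v=n$ for $v\in B$. Replace each node $v$ by nodes $v_0,v_1,v_2$. Attach its $Y$-edges to $v_1$ and its other edges to $v_2$. Join $v_0$ to each of $v_1$ and $v_2$ by $d_v$ parallel edges. Require degree $\deg_Y(v)$ at $v_1$, degree $d_v$ at $v_2$, and degree at most $\deg_Y(v)+d_v-k$ at $v_0$.

A subgraph with these degrees whose original edges form $F$ uses $\deg_{Y\setminus F}(v)$ edges $v_0v_1$ and $d_v-\deg_{F\setminus Y}(v)$ edges $v_0v_2$. So the sets $F$ that occur are exactly the admissible ones. The standard reduction of degree constrained subgraphs to perfect matchings [21] gives a graph of polynomial size in which each $e\in E$ is represented by one edge.

Give this edge the label $w(e)+4n^2W\sum_{i:\,e\in A_i}n^{2(i-1)}$, and give all other edges the label $0$. The total label of a perfect matching determines $w(F)$ and all the numbers $|F\cap A_i|$. A perfect matching of prescribed total label can be found, if it exists, in randomized time polynomial in the size of the graph and the largest absolute label [5, 18]. We try every possible value of $w(F)$. ∎

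**Proof of Theorem 1.1.** Suppose first that $k\ge400/\varphi$. The algorithm tries all combinations of the following choices.

1. A pair $(Y,B)$ from Theorem 2.3.
2. A sequence of answers for the procedure of Theorem 3.1. Runs that exceed its bounds are discarded. The others give a partition $\pi$ with $p=O(nL^6/k)$ classes.
3. A family from Theorem 4.1 on the nodes of $G_\pi$, and an edge count for each of its pairs. If $p=1$, this step is omitted.

For each combination, it applies Lemma 5.1 to the equations of Steps 2 and 3. It returns the lightest $k$-edge connected set obtained.

Consider the combination that corresponds to $F^*$. With probability at least $2/3$, Lemma 5.1 returns an admissible set $F$ that satisfies the equations and has $w(F)\le w(F^*)$. By Theorem 3.1, a deficient cut of $F$ would be a cut of $G_\pi$. By Theorem 4.1, every such cut contains at least $k$ edges of $F$. So $F$ is optimal.

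If $k<400/\varphi$, replace Steps 1 and 2 by taking $Y=\emptyset$, $B=V$ and the partition into singletons. Then $p=n=O(nL^2/k)$, and the same argument applies to any optimal solution.

The three steps have $2^{O(nL^5/k)}$, $2^{O(nL^6/k)}$ and $2^{O(nL^{14}/k)}$ outcomes, respectively. Each call to Lemma 5.1 has $r=O(nL^{13}/k)$ equations. The time bound follows. ∎

**Proof of Theorem 1.2.** See Appendix B. ∎

## 6. CONCLUDING REMARKS

For simple graphs with polynomially bounded integer weights, we have shown that the kECSP can be solved with an exponent of $n/k$, up to logarithmic factors, and that this is best possible under the randomized Exponential Time Hypothesis. The trend reported in [4] therefore has a worst-case counterpart, for both parities of $k$.

The result is asymptotic. It does not account for the running times measured for $k\le5$, and we do not propose the algorithm as a practical one. We have not tried to minimize the power of the logarithm.

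Randomization and the factor $W^{O(1)}$ enter only through the matching problem in Lemma 5.1. All other probabilistic arguments are existence proofs. It would be interesting to know whether a similar bound holds for $k$-node connected subgraphs.

## APPENDIX A. PROOF OF THEOREM 4.1

We list all families of the following form. Choose $O(L)$ linear orders of $T$ and $O(pL^7)$ pairs. Each pair consists of two disjoint intervals of one order, or of an interval and its complement. There are $2^{O(pL^8)}$ choices.

Given $K$, let $K_0$ be a $k$-edge connected spanning subgraph with at most $kp$ edges. Put $\rho(S)=|\delta_{K_0}(S)|/k\ge1$. By the cut counting theorem of Karger and Stein [13], at most $p^{\lceil2\rho\rceil}\le p^{3\rho}$ cuts have $\rho(S)\le\rho$. Thus the $j$th smallest cut satisfies $2^{-9L\rho(S)}\le j^{-2}/8$. Summing over all cuts gives
$$\sum 2^{-9L\rho(S)}<1/4.\tag{A.1}$$
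We choose pairs for two kinds of cuts. Below, $K'$ denotes any multigraph that has the same counts as $K$ on the chosen pairs.

**Case 1. Cuts with $\rho(S)\le7/6$.** Let $\mathcal S$ be a nonempty set of such cuts. Define the distance between two nodes as the fraction of the cuts of $\mathcal S$ that separate them. This satisfies the triangle inequality.

By Wolsey's analysis of Christofides' algorithm [22], if $x\ge0$ has value at least $2$ on every cut, then some Hamiltonian tour has length at most $3/2$ times the length of $x$. Give each edge of $K_0$ the value $2/k$. This vector has length at most $7/3$, so some tour has length at most $7/2$. A tour crosses each cut a positive even number of times. It therefore crosses at least a quarter of the cuts of $\mathcal S$ exactly twice.

There are at most $p^4$ cuts in this case. Repeating the argument on the remaining cuts gives $O(L)$ orders such that each cut has, in one of them, a side that is an interval of the first $p-1$ nodes.

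Fix one order. As in Mukhopadhyay and Nanongkai [17], we use a Monge property of cut values. Let $f(i,j)$ be the number of edges leaving $\{i,\dots,j\}$, and let $t$ be the middle of $\{1,\dots,p-1\}$. For $i<i'\le t\le j<j'$, submodularity gives
$$f(i,j)+f(i',j')\ge f(i',j)+f(i,j').$$
After its columns are reversed, the matrix $(f(i,j))_{i\le t\le j}$ is thus a Monge matrix. Its minimum can be found deterministically by reading $O(p)$ entries [1]. Recursing on both sides of $t$ finds the minimum over all intervals by reading $O(pL)$ entries.

Run this search on $K$, and choose each interval that it reads, paired with its complement. The search is correct for every multigraph, and it runs identically on $K'$. So all these interval cuts of $K'$ have at least $k$ edges. This case uses $O(pL^2)$ pairs.

**Case 2. Cuts with $\rho(S)>7/6$.** Sample the edges of $K_0$ independently with probability $\min(1,30L/k)$. By Chernoff's bound and (A.1), some sample has between $1$ and $60L\rho(S)$ edges in every cut $\delta(S)$. Take a spanning tree of this sample, and order $T$ by a depth-first traversal of the tree.

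Consider a cut with $\rho=\rho(S)>7/6$. The traversal crosses it at most $120L\rho$ times, so its two sides consist of at most $121L\rho$ intervals in all. Each interval is a disjoint union of at most $2L$ dyadic intervals. Hence the cut is partitioned into at most $N=C_1\rho^2L^4$ *boxes* $[I,J]$, where $I\subseteq S$ and $J\subseteq T\setminus S$ are dyadic intervals and $C_1$ is a constant. Fix such a partition. Call a box *heavy* if it has at least $\rho k/(14N)$ edges of $K_0$. The other boxes contain at most $\rho k/14$ edges of $K_0$ in total.

Take a second sample of the edges of $K_0$, with probability $\min(1,C_2L^5/k)$. Choose all pairs of disjoint dyadic intervals that are joined by a sampled edge. Each sampled edge gives $O(L^2)$ pairs.

Say that the cut *fails* if its chosen heavy boxes contain fewer than $k$ edges of $K_0$. In that event, fewer than $14N/\rho=14C_1\rho L^4$ of its heavy boxes are chosen. A box is described by $O(L)$ bits, so there are $2^{O(\rho L^5)}$ possibilities for the set of chosen heavy boxes. Since $k<6\rho k/7$, the remaining heavy boxes contain more than $\rho k/14$ edges of $K_0$, and none of these is sampled. For a large enough constant $C_2$, the cut therefore fails with probability at most
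$$2^{O(\rho L^5)}\,e^{-C_2\rho L^5/14}\le2^{-9L\rho}.$$
By (A.1) and Markov's inequality, there is a sample of at most $2C_2pL^5$ edges for which no cut fails. It gives $O(pL^7)$ pairs. Each cut of this case then contains disjoint chosen boxes with at least $k$ edges of $K_0$ in total. These boxes contain at least $k$ edges of $K$, and hence of $K'$. ∎

## APPENDIX B. PROOF OF THEOREM 1.2

We use augmentation of a tree of depth two, as in Frederickson and JáJá [7], together with Pritchard's replacement of nodes by cliques [20].

Take a 3-CNF formula with $m$ clauses, none of which repeats a variable. For a variable with $q\geq 1$ occurrences, create a cycle on $4q$ nodes. Its two perfect matchings stand for the two truth values. Divide the cycle into $q$ paths on four nodes, one for each occurrence. In each path, mark an edge of the matching that makes the corresponding literal false.

Let $H$ be the union of the cycles, and let $h\le12m$ be its number of nodes. Let $C_j$ be the set of ends of the marked edges of clause $j$, and let $C_0$ contain the other nodes of $H$. A perfect matching of $H$ has an edge leaving $C_j$, $j\ge1$, exactly when its assignment satisfies clause $j$.

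Add cliques $Q_0,\dots,Q_m$ on $k+1$ nodes each. Join each node of $C_j$ to $k-1$ nodes of $Q_j$. For $j\ge1$, join $Q_j$ to $Q_0$ by $k-1$ distinct edges. Give weight $1$ to the edges of $H$ and weight $0$ to all others. The graph is simple and has $O(km)$ nodes.

A cut with fewer than $k$ edges of weight $0$ splits no clique. After the cliques are contracted, these edges form a tree with all multiplicities equal to $k-1$. Since $2(k-1)\ge k$, the only such cuts are $\delta(v)$ for the nodes $v$ of $H$, and $\delta(Q_j\cup C_j)$ for $j\ge1$. Each needs one more edge. Hence a solution of weight at most $h/2$ exists if and only if some perfect matching of $H$ leaves every $C_j$, $j\ge1$. This happens if and only if the formula is satisfiable.

For fixed $k$, we have $n/k=O(m)$. For $k=\lceil n^\gamma\rceil$, choose $n=\Theta(m^{1/(1-\gamma)})$ large enough, and enlarge $Q_0$ until there are exactly $n$ nodes. Again $n/k=O(m)$, and $n$ is polynomial in $m$. An algorithm with running time $2^{o(n/k)}n^{O(1)}$ would thus decide 3-SAT in time $2^{o(m)}$. By the sparsification lemma [11], this contradicts the hypothesis. ∎
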